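# Thresholding of Contours Implied by Truncated Quadratic Regularization of Images

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider images estimated by globally minimizing a data-fidelity term plus a truncated quadratic penalty on the differences between horizontally and vertically adjacent pixels (the weak membrane). This objective function charges a fixed price $\alpha$ for each edge element and contains no term that links edge elements together. We prove that its global minimizers link them nevertheless. Suppose that changing one pixel within the admissible range changes the data term by at most $\beta$. Let $\ell$ be the smaller of $\alpha/\beta$ and the shorter side of the image.**

**Our main result is that every connected contour has diameter at least $c\ell$. Moreover, the edge set of an image with $N$ pixels consists of at most $CN/\ell^2$ simple curves, and it has no gap shorter than $c\ell$ at an endpoint. The constants $c$ and $C$ are absolute but not explicit. In particular, they depend neither on the data nor on the smoothing parameter. The order of the threshold $c\ell$ is optimal. For denoising of bounded data, the number of curves stays bounded when the grid is refined. This is the counterpart on the pixel grid of the finiteness assertion in the Mumford–Shah conjecture.**

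***Index Terms*—Edge detection, hysteresis, line process, MAP estimation, Mumford–Shah functional, regularized estimation, segmentation, weak membrane.**

## I. INTRODUCTION

We consider the estimation of a gray-level image $x$ on a rectangle $\Omega$ of $N_1\times N_2$ pixels by

$$\hat x\in\arg\min_{x\in I^\Omega}\ \{\Theta(x)+\Phi(x)\} \tag{1}$$

$$\Phi(x)=\sum_{p\sim q}\varphi(x_p-x_q),\qquad \varphi(t)=\min\{\lambda^2t^2,\alpha\}. \tag{2}$$

Here $I\subset\mathbb R$ is a closed interval, $\alpha,\lambda>0$, and the sum runs over the pairs of pixels sharing a side. The data term $\Theta$ is typically $\|Ax-y\|^2$. The side shared by $p$ and $q$ is an *edge* if $|\hat x_p-\hat x_q|\ge\theta:=\sqrt\alpha/\lambda$. The edges form a graph whose vertices are pixel corners, and its connected components are the *contours*. A corner interior to $\Omega$ is an *endpoint* if it belongs to exactly one edge, and a *junction* if it belongs to at least three.

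For signals, Nikolova [1] explained how this estimator detects edges: each difference of a global minimizer avoids an interval that does not depend on the data. Other nonconvex potentials are treated in [4]. These results concern one difference at a time. In an image, one also needs to know whether the detected edges form curves or are scattered fragments. Geman and Geman [2] promoted curves by adding interactions between the line variables, which penalize endings in particular. Blake and Zisserman [3] argued, from special data and experiments, that (1)–(2) already tends to produce unbroken contours. They called this *hysteresis*. To our knowledge, no theorem of this kind has been available for general data.

We prove one under a single assumption.

**H)** *There is $\beta>0$ such that $|\Theta(x)-\Theta(x')|\le\beta$ whenever $x,x'\in I^\Omega$ differ at one pixel only.*

No convexity or smoothness of $\Theta$ is required. Two basic cases are the following.

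- For $\Theta(x)=\|x-y\|^2$ with arbitrary data in $I=[0,M]$, we have $\beta=M^2$. The unconstrained global minimizers take their values in $I$, so they are covered.
- For $\Theta(x)=\|Ax-y\|^2$ with data in $I=[0,M]$, we have $\beta=2M^2$ if $A$ is nonnegative with row and column sums at most one. This includes blurring and missing pixels.

Put

$$\ell:=\min\{\alpha/\beta,\ N_1,\ N_2\}. \tag{3}$$

Our main result is a second thresholding effect, which acts on whole contours: *under H), no contour of a global minimizer has its diameter in $]0,c\ell[$*. We also show that a square of side $c\ell$ contains a bounded number of endpoints and junctions, and that a contour cannot stop and resume across a short gap. All constants are absolute.

The closest earlier results concern the continuous functional of Mumford and Shah [5] with Euclidean length. Bonnet [6] classified the entire minimizers whose discontinuity set is connected. Deangelis [7] and OpenAI [8] recently proved the conjecture that the discontinuity set is locally a finite union of arcs.

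These theorems do not apply to (1)–(2). The grid measures length in the $\ell^1$ norm [9], for which all monotone curves are shortest paths, and the regularity theory used in [7], [8] does not cover this case. Nor would regularity of a continuous limit be enough. Such a limit sees neither contours of vanishing size nor gaps of vanishing width, so all scales between one pixel and $\ell$ have to be controlled.

We borrow several ideas. Excluding an isolated piece by translating it is the central idea of [7], [8], and we follow the harmonic interaction argument of [8]. The monotonicity formula is Bonnet's. Conjugate functions were used to pass to the limit along connected cracks in [10], [11]. The energy of a kinked crack is a classical computation [16].

The additional steps are a dual comparison inequality that is exact on the grid, a rigidity argument that also works at the pixel scale, and a proof that an endpoint remains visible at all scales well below $\ell$. Together with an argument excluding almost closed paths, they give control of the edge graph itself.

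### A. Organization of the Paper

Section II describes a minimizer at scales that are small compared with $\ell$. The main theorems are stated in Section III. Section IV deals with sharpness and with grid refinement, and Section V concludes. The proofs are in Appendixes B–D. They rely on a dual representation given in Appendix A.

## II. LOCAL BEHAVIOR OF THE MINIMIZERS

Pixels are unit squares with corners in $\mathbb Z^2$, and each side is directed rightwards or upwards. We write $B_\rho(z)$ for an open disc, $B_\rho=B_\rho(0)$, and $\#$ for cardinality. For a function $u$ on all the pixels of the plane, $Du(e)$ is its value on the left of the side $e$ minus its value on the right.

Let $J$ be any set of sides; its contours, endpoints and junctions are defined as above. For a closed square $Q$ made of $k\times k$ pixels, put

$$F(u,J;Q)=\sum_{e\subset Q,\ e\notin J}Du(e)^2+\#\{e\in J:e\subset Q\}.$$

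The *excess* is $X(Q)=F(u,J;Q)-\inf F(v,J';Q)$, where $J'$ is arbitrary and $v=u$ outside $Q$. Taking $v=0$ in $Q$ and $J'=\partial Q$ gives

$$F(u,J;Q)\le4k+X(Q). \tag{4}$$

We call $(u,J)$ *$\ell$-minimal* if $J=\{e:|Du(e)|\ge1\}$ and $X(Q)\le k^2/\ell$ for every $k$ and every such $Q$.

*Proposition 1:* Assume H). Extend $\hat x/\theta$ to a function $u$ on the plane by repeated reflection across the borders of $\Omega$. Then $(u,\{|Du|\ge1\})$ is $\ell$-minimal.

This is the only place where the data term enters the proofs of Theorems 1–3.

We next examine sequences of pairs at a scale $r_n$. Either $r_n=1$ for all $n$ (*pixel scale*), or $r_n\to\infty$ (*large scale*). A sequence $(u_n,J_n,r_n)$ is *regular* if the following conditions hold.

- **S1)** For every $R$, the excess in $[-\lceil Rr_n\rceil,\lceil Rr_n\rceil]^2$ is $o(r_n)$.
- **S2)** There is $\delta>0$ such that, for every $R$ and all large $n$, each contour meeting $B_{Rr_n}$ has diameter at least $\delta r_n$.

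Condition S2) is automatic at the pixel scale.

Cut all pixels into two triangles along parallel diagonals. A function $\tau$ on sides defines a vector field $\tau^\sharp$, whose components on a triangle are the values of $\tau$ on its horizontal and vertical legs. Let $\sigma_n$ equal $Du_n$ off $J_n$ and zero on $J_n$. Put

$$\bar\sigma_n(z)=r_n^{1/2}\sigma_n^\sharp(r_nz),\qquad K_n=r_n^{-1}\textstyle\bigcup_{e\in J_n}e.$$

At the pixel scale, functions are understood to be affine on the triangles, $\Delta$ is the five-point Laplacian, and harmonicity is required at corners.

*Proposition 2:* Every regular sequence has a subsequence along which $K_n$ converges locally to a closed set $K$ in the Hausdorff sense, and $\bar\sigma_n\to\nabla\psi$ strongly in $L^2_{\rm loc}$. A bounded set meets only finitely many components of $K$, and no component is a single point. The function $\psi$ is continuous, harmonic off $K$, and constant on each component of $K$. It satisfies

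$$\int_{B_R}|\nabla\psi|^2\le8(R+1). \tag{5}$$

We call $(K,\psi)$ a *limit* of the sequence.

*Proposition 3:* In every limit, at either scale, all components of $K$ are unbounded, and $\psi$ has the same value on all of them.

From now on this value is taken to be zero. Define

$$\kappa(z,\rho)=\frac1\rho\int_{B_\rho(z)}|\nabla\psi|^2 .$$

*Proposition 4:* Let $(K,\psi)$ be a large-scale limit and let $z\in K$. Then either $\kappa(z,\rho)\to0$ as $\rho\to0$, or $K$ is a horizontal or vertical half-line issuing from $z$ and $\kappa(z,\rho)=1$ for all $\rho$.

## III. CONTOURS THAT A GLOBAL MINIMIZER CANNOT HAVE

In this section $c>0$ and $C<\infty$ are absolute constants. They do not depend on $\Omega$, $I$, $\Theta$, $\alpha$ or $\lambda$. Distances are measured in pixels, and $\ell$ is given by (3).

*Theorem 1:* Assume H), and let $\hat x$ be any global minimizer in (1)–(2). Then every contour of $\hat x$, and every cycle of edges, has diameter at least $c\ell$.

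For an isolated closed contour, one expects this from a comparison of perimeter and area. No such comparison is available for an open contour. Deleting it increases the quadratic part of $\Phi$, possibly by more than the price of its edges.

*Theorem 2:* Assume H), and let $\hat x$ be any global minimizer in (1)–(2).

a) The distance between two endpoints is either at most $C$ or at least $c\ell$. Every square of side $c\ell$ contains at most $C$ endpoints and junctions.

b) The edge set is a union of at most $CN_1N_2/\ell^2$ simple paths and cycles, which meet only at junctions.

c) A simple path of edges with diameter at most $c\ell$ has length at most $C$ times the distance between its ends.

The next theorem describes how a contour ends.

*Theorem 3:* Assume H), and let $p$ be an endpoint of a global minimizer in (1)–(2).

a) Every corner $q$ of the edge set with $|p-q|\le c\ell$ is joined to $p$ by a path of at most $C|p-q|$ edges.

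b) For every $\varepsilon>0$ there is $c_\varepsilon>0$, depending on $\varepsilon$ only, with the following property. If $1/c_\varepsilon\le t\le c_\varepsilon\ell$, the part of the edge set in $B_t(p)$ lies within distance $\varepsilon t$ of a horizontal or vertical half-line issuing from $p$.

Part a) is a precise form of hysteresis. A contour cannot stop just short of another contour, or just short of a remote part of itself. In particular, finely dashed lines cannot occur. Part b) shows a bias of the grid: contours end along the coordinate directions, whatever the orientation of the features in the data.

## IV. SHARPNESS AND STABILITY UNDER GRID REFINEMENT

The threshold of Theorem 1 has the optimal order.

*Example 1:* Let $\Theta(x)=\|x-y\|^2$, $k=\lceil8\alpha/M^2\rceil$ and $N_1=N_2>4k$, so that $\ell=\alpha/M^2$. Let $y$ equal $M$ on a $k\times k$ block and zero elsewhere. The objective function is at most $4k\alpha$ at $x=y$, so a global minimizer has at most $4k$ edges.

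The oscillation of an image without edges is at most $2N_1\theta$, which tends to zero as $\lambda\to\infty$. Its data term is therefore at least $M^2k^2(1-k^2/N_1^2)-o(1)$, which exceeds $4k\alpha$ for large $\lambda$. Hence every global minimizer then has a contour, and its diameter is at most $32\ell+4$. △

Global minimality cannot be dropped.

*Example 2:* With the same data term, let $y$ equal $M>\theta$ at one interior pixel and zero elsewhere. Then $x=y$ is a strict local minimizer. It has a contour of diameter $\sqrt2$, however large $\ell$ is. △

Now fix a measurable $g:\,]0,1[^2\to[0,M]$ and $\alpha_0,\lambda_0>0$. Let $y^N$ consist of the cell averages of $g$ on an $N\times N$ grid. Let $\hat x^N$ be a global minimizer for $\Theta(x)=\|x-y^N\|^2$ and $(\alpha,\lambda)=(\alpha_0N,\lambda_0N)$. We regard images as step functions on the unit square. Chambolle [9] proved that $\Phi/N^2$ then $\Gamma$-converges in $L^2$ to the functional given, on bounded special functions of bounded variation, by

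$$\Phi_\infty(w)=\lambda_0^2\int|\nabla w|^2+\alpha_0\int_{S_w}(|\nu_1|+|\nu_2|)\,d\mathcal H^1 .$$

Here $S_w$ is the jump set of $w$ and $\nu$ is its normal. This convergence does not bound the number of contours. Our theorems do, and they show that the contours converge as curves.

*Theorem 4:* In this setting, for every $N$, the edge set of $\hat x^N$ consists of at most $C\max\{1,M^4/\alpha_0^2\}$ simple paths and cycles. Along a subsequence, $\hat x^N$ converges in $L^2$ to a minimizer $w$ of $\int(w-g)^2+\Phi_\infty(w)$. The paths, scaled by $1/N$ and suitably parameterized, converge uniformly to Lipschitz curves. The union of these curves is the support of the restriction of $\mathcal H^1$ to $S_w$.

## V. CONCLUSION

Under H), truncated quadratic regularization thresholds the size of contours. A global minimizer has long contours with few endpoints and junctions, although the objective function contains no interaction between line variables. The relevant length is $\alpha/\beta$, capped by the size of the image, and it does not involve $\lambda$.

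The results concern scalar images and the four-neighbor grid. The proof uses compactness and gives no numerical values for $c$ and $C$. It also leaves open whether a contour can end in a fork of bounded size.

## APPENDIX A
## A DUAL REPRESENTATION

For a function $\zeta$ on corners, let $d\zeta(e)$ be its increment along the directed side $e$. We extend $\zeta$ affinely to the triangles, so that $\nabla\zeta=(d\zeta)^\sharp$. Norms and scalar products of functions on sides are sums over the sides in $Q$. We have $\int_Q|\tau^\sharp|^2\le\|\tau\|^2$, and $\int_Q\tau^\sharp\cdot\sigma^\sharp=\langle\tau,\sigma\rangle$ if $\tau$ vanishes on $\partial Q$.

The circulation of $d\zeta$ around each pixel is zero. Hence

$$\langle Dv,d\zeta\rangle=0\quad\text{for every }v,\text{ if }\zeta=0\text{ on }\partial Q. \tag{6}$$

*Lemma 1:* Consider a pair $(u,J)$, a square $Q$ and any set of sides $J'$. Let $\sigma$ equal $Du$ off $J$ and zero on $J$. There is a function $\eta$ on the corners of $Q$ with the following properties, in which only sides in $Q$ are considered.

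i) $d\eta=0$ on $J'$.

ii) $\langle d\eta,d\zeta\rangle=0$ whenever $\zeta=0$ on $\partial Q$ and $d\zeta=0$ on $J'$.

iii) Whenever $\zeta=0$ on $\partial Q$ and $d\zeta=d\eta$ on $J$,

$$\|d\eta-\sigma\|^2+2\langle d\zeta,\sigma\rangle\le\#J'-\#J+X(Q). \tag{7}$$

In particular, $\zeta=0$ is allowed in (7) if $J'\supset J$.

*Proof:* Let $v$ minimize $\sum_{e\notin J'}Dv(e)^2$ subject to $v=u$ outside $Q$. Let $\tau$ equal $Dv$ off $J'$ and zero on $J'$. The optimality conditions say that $\tau$ has zero circulation around each pixel of $Q$. Thus $\tau=d\eta$ for some $\eta$, and i) holds. In ii), we have $\langle\tau,d\zeta\rangle=\langle Dv,d\zeta\rangle=0$.

Put $s=Du-\sigma$. Optimality gives $\|\tau\|^2=\langle\tau,Dv\rangle=\langle\tau,Du\rangle=\langle\tau,\sigma+s\rangle$. Therefore

$$\|\sigma\|^2-\|\tau\|^2=\|\tau-\sigma\|^2-2\langle\tau,s\rangle .$$

By the definition of the excess, the left side is at most $\#J'-\#J+X(Q)$. Since $s$ is supported on $J$, (6) gives $\langle\tau,s\rangle=\langle d\zeta,s\rangle=-\langle d\zeta,\sigma\rangle$. This proves (7). ∎

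*Lemma 2:* The function $\eta$ attains its extrema over any closed disc in $Q$ on the bounding circle. Consequently, for $0<a<b$ and $B_b(z)\subset Q$,

$$\Big(\operatorname*{osc}_{B_a(z)}\eta\Big)^2\log\frac ba\le\pi\int_{B_b(z)}|\nabla\eta|^2 . \tag{8}$$

The same holds for $H^1_{\rm loc}$ functions that are locally uniform limits of rescalings of such functions.

*Proof:* Suppose that $t$ lies strictly between the maximum on the circle and the maximum on the disc. Let $\zeta=\eta-t$ at the corners in the disc where $\eta>t$, and let $\zeta=0$ at all other corners.

A segment on which $\eta>t$ cannot cross the circle. Since $\eta$ is affine on triangles, it follows that $\zeta\ne0$, that $d\zeta=0$ wherever $d\eta=0$, and that $d\eta\,d\zeta\ge(d\zeta)^2$ on every side. This contradicts ii). Minima are treated alike, and the property passes to uniform limits.

For almost every $\rho\in]a,b[$, the squared oscillation on $B_a(z)$ is thus at most $\pi\rho\int_{\partial B_\rho(z)}|\nabla\eta|^2$. Divide by $\rho$ and integrate, as in Lebesgue's classical argument. ∎

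We also use a standard truncation fact. A continuous, compactly supported $H^1$ function $g$ that vanishes on a closed set $K$ is the $H^1$ limit of the functions $\operatorname{sign}(g)(|g|-\varepsilon)_+$, which are supported off $K$. Hence, for such $g$,

$$\int\nabla\psi\cdot\nabla g=0\quad\text{if }\psi\in H^1_{\rm loc}\text{ is harmonic off }K. \tag{9}$$

At the pixel scale, (9) is summation by parts.

## APPENDIX B
## PROOFS RELEVANT TO SECTION II

### A. Proof of Proposition 1

For every competitor $(v,J')$, we have $F(v,J';Q)\ge\sum_{e\subset Q}\min\{Dv(e)^2,1\}$, with equality for $(u,J)$. Projecting $\theta v$ onto $I$ does not increase this sum, so we may assume that $\theta v$ has values in $I$.

On each reflected copy of $\Omega$ meeting $Q$, minimality and H) give $\Phi(\theta u)\le\Phi(\theta v)+\beta j$, where $j$ is the number of pixels of $Q$ in that copy. On the sides separating two copies, $Du=0$. Summing over the copies and dividing by $\alpha$ gives $X(Q)\le k^2\beta/\alpha\le k^2/\ell$.

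### B. Proof of Proposition 2

By S1), there are centered squares $Q^n$ whose rescalings exhaust the plane and whose excess is $o(r_n)$. We always apply Lemma 1 on these squares. We write $\bar\eta(z)=r_n^{-1/2}\eta(r_nz)$. By (4), both $\int_{B_R}|\bar\sigma_n|^2$ and the length of $K_n\cap B_R$ are at most $8(R+1)+o(1)$.

*Pieces.* Extract a subsequence with $K_n\to K$. For an integer $R$, call *$R$-pieces* the components of $K_n\cap\overline B_{R+1}$ that meet $\overline B_R$. Each has diameter at least $\min\{\delta,1\}$, so their number is bounded. After a diagonal extraction, they converge for every $R$ to finitely many nondegenerate continua. These *limit pieces* lie in $K$ and cover $K\cap B_R$.

This proves the assertions about the components of $K$. Moreover, a continuous function that is constant on every limit piece takes countably many values on $K$. It is therefore constant on every component of $K$.

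*Weak convergence.* Let $\psi_n$ be given by Lemma 1 for $J'=J_n$, with $\psi_n(0)=0$. By (7), $\nabla\bar\psi_n-\bar\sigma_n\to0$ in $L^2_{\rm loc}$. By (8), a subsequence of $\bar\psi_n$ converges locally uniformly, and weakly in $H^1_{\rm loc}$, to a function $\psi$. It satisfies (5). It is constant on the limit pieces by i), and harmonic off $K$ by ii). At the pixel scale the spaces are locally finite-dimensional, so the proof is complete.

*Small loops.* Suppose now that $r_n\to\infty$. Given $R$ and $z\in K$, let $W_n(z)$ be the boundary of a square of pixels which, after rescaling, surrounds $z$ and shrinks to $z$. We let it shrink so slowly that every $R$-piece whose limit contains $z$ has a point inside it. For large $n$ all these pieces meet $W_n(z)$, and $\#W_n(z)=o(r_n)$.

For $z\in B_R$, call $\rho$ *small* if $\overline B_{3\rho}(z)$ lies in $B_R$ and meets only limit $R$-pieces containing $z$. In that case, for large $n$, every point of $K_n\cap B_{3\rho}(z)$ lies on a piece that meets the loop.

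*Strong convergence.* Let $\eta_n$ be given by Lemma 1 for $J'=J_n\cup W_n(z)$, normalized to vanish on the loop. Again $\nabla\bar\eta_n-\bar\sigma_n\to0$, and $\bar\eta_n\to\psi-\psi(z)$ locally uniformly.

Take a small $\rho$ and $0\le\chi\in C_c^\infty(B_{3\rho}(z))$. The interpolant of $\chi\bar\eta_n$ vanishes on the rescaled $J'$. It differs from $\chi\bar\eta_n$ in $H^1$ by $O(1/r_n)$ times a local $H^1$ norm of $\bar\eta_n$. Thus ii) gives

$$\int\chi|\nabla\bar\eta_n|^2\to-\int(\psi-\psi(z))\,\nabla\chi\cdot\nabla\psi=\int\chi|\nabla\psi|^2,$$

where the last equality is (9). Hence the convergence is strong near $z$. Near a point outside $K$, the same argument applies without a loop. ∎

*Remark 1:* At large scale, suppose that we add $o(r_n)$ sides to $J_n$ so that every new contour contains an old one. The excess increases by $o(r_n)$, and $\bar\sigma_n$ is only set to zero on a set of vanishing area. The sequence therefore remains regular and has the same limit. △

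### C. Comparison in the Limit

A *cutoff* $\chi$ is a smooth compactly supported function at large scale. At the pixel scale, it is a finitely supported function on corners, and products are formed at the corners and then interpolated.

*Lemma 3:* Let a regular sequence have the limit $(K,\psi)$. Let $J_n'$ differ from $J_n$ only in $B_{Rr_n}$, for a fixed $R$, and suppose that

$$\limsup\,[\#(J_n'\setminus J_n)-\#(J_n\setminus J_n')]/r_n\le L .$$

Let $\eta_n$ be given by Lemma 1, normalized to vanish at some corner in $B_{Rr_n}$. Let $\chi$ be a cutoff such that $\zeta_n=\chi(\cdot/r_n)\eta_n$ satisfies $d\zeta_n=d\eta_n$ on $J_n$ for large $n$. Then a subsequence of $\bar\eta_n$ converges locally uniformly to some $\eta\in H^1_{\rm loc}$ with

$$\int_{\mathbb R^2}|\nabla(\eta-\psi)|^2+2\int\nabla(\chi\eta)\cdot\nabla\psi\le L . \tag{10}$$

If $J_n'$ satisfies S2), then $\eta$ is constant on the components of the limit of the rescaled $J_n'$.

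*Proof:* Divide (7) by $r_n$, and let $Y_n^2$ be its first term. By (8), $\|\nabla\bar\zeta_n\|_{L^2}$ is bounded by a constant times the $L^2$ norm of $\nabla\bar\eta_n$ on a fixed disc. It is thus $O(1+Y_n)$, and (7) shows that $Y_n$ is bounded.

By (8), a subsequence of $\bar\eta_n$ converges locally uniformly and weakly in $H^1_{\rm loc}$. Then $\nabla\bar\zeta_n\to\nabla(\chi\eta)$ weakly. Since $\bar\sigma_n$ converges strongly, lower semicontinuity gives (10). The last assertion follows by considering the pieces of $J_n'$. ∎

### D. Proof of Proposition 3

Suppose that $K_0$ is a bounded component of $K$, and put $K_1=K\setminus K_0$. At large scale, take a cutoff $\chi$ equal to one near $K_0$ and to zero near $K_1$. At the pixel scale, take the indicator of the corners of $K_0$. Let $J_n^0$ be the part of $J_n$ on which $\chi(\cdot/r_n)=1$. For large $n$, it is a union of contours, it has at least $\delta r_n$ sides, and the cutoff vanishes on the rest of $J_n$. Thus $\chi$ is admissible in Lemma 3 whenever $J_n'\supset J_n\setminus J_n^0$.

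Define $\langle\mu,g\rangle=\int\nabla(\chi g)\cdot\nabla\psi$. Then $\mu$ is the part of $-\Delta\psi$ supported on $K_0$. Applying (6) to $u_n$ and $\chi(\cdot/r_n)$ gives $\langle\mu,1\rangle=0$. Together with (9), this yields

$$\langle\mu,g\rangle=0\quad\text{for continuous }g\in H^1_{\rm loc}\text{ constant on }K_0. \tag{11}$$

It suffices to show that $\mu=0$. Indeed, deleting $J_n^0$ then gives (10) with a nonnegative left side and $L=-\delta$.

Let $G$ be the fundamental solution of $-\Delta$, and put $\psi_0=G*\mu$ and $\psi_1=\psi-\psi_0$. Since $\mu$ has zero mass, $\nabla\psi_0\in L^2$, and $\int\nabla\psi_0\cdot\nabla g=\langle\mu,g\rangle$ whenever $\nabla g\in L^2$. The function $\psi_1$ is harmonic off $K_1$.

*Step 1: translations.* At large scale, let $S$ be a disc centered at zero with radius less than the distance from $K_0$ to $K_1$. At the pixel scale, let $S$ consist of zero and its four neighbors.

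For $h\in S$, replace $J_n^0$ by $J_n^0+h_n$, where $h_n\in\mathbb Z^2$ and $h_n/r_n\to h$. Lemma 3 applies with $L=0$. It gives a function $\eta$ that is constant on $K_0+h$ and on each component of $K_1$.

Let $\mu_h$ be the translate of $\mu$, and put $w=\psi_0(\cdot-h)-\psi_0$ and $V(h)=\langle\mu_h,\psi_1\rangle$. By (11), $\langle\mu_h,\eta\rangle=0$. Translation preserves the Dirichlet integral, so $-2\int\nabla w\cdot\nabla\psi_0=\int|\nabla w|^2$. Writing $\eta=(\eta-\psi)+\psi_0+\psi_1$, we obtain

$$2\langle\mu,\eta\rangle=2\langle\mu-\mu_h,\eta\rangle=-2\int\nabla w\cdot\nabla(\eta-\psi)+\int|\nabla w|^2-2[V(h)-V(0)].$$

Hence (10) becomes

$$\int|\nabla(\eta-\psi-w)|^2\le2[V(h)-V(0)].$$

By harmonicity of $\psi_1$, the mean of $V$ over $S$ is $V(0)$. Both sides therefore vanish for every $h\in S$, and $\eta=\psi_0(\cdot-h)+\psi_1$ up to a constant. Since $\psi$ is also constant on components, we conclude that, for every $h\in S$,

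$$\psi_1(\cdot+h)-\psi_1\ \text{ is constant on }K_0, \tag{12}$$

$$\psi_0(\cdot-h)-\psi_0\ \text{ is constant on each component of }K_1. \tag{13}$$

*Step 2: the dipole moment.* By (12), $\psi_1$ coincides on $K_0$ with an affine function $\xi\cdot z+\mathrm{const}$. At the pixel scale, this holds because its increments are the same along all horizontal sides of $K_0$, and likewise along all vertical sides. At large scale, $\nabla\psi_1$ is constant on the continuum $K_0$, and hence near $K_0$ by the identity theorem for holomorphic functions.

Put $b=\langle\mu,z\rangle\in\mathbb R^2$. Applying (11) to $\psi_0+\xi\cdot z$ gives

$$\int|\nabla\psi_0|^2=\langle\mu,\psi_0\rangle=-\xi\cdot b .$$

Thus $b=0$ implies $\mu=0$.

*Step 3: $K_1$ unbounded.* On the grid, the fundamental solution has the following expansion [14], [15], in complex notation:

$$G(z)=-\frac{\log|z|}{2\pi}+\mathrm{const}+\frac{\operatorname{Re}z^4}{24\pi|z|^6}+O(|z|^{-4}).$$

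Hence, at either scale, the second derivatives or second differences of $\psi_0$ agree up to $O(|z|^{-4})$ with the Hessian of $b\cdot z/(2\pi|z|^2)$. This Hessian maps every unit vector to a vector of norm $|b|/(\pi|z|^3)$.

By (13), the gradient of $\psi_0$ (at the pixel scale, its pair of backward differences) is constant along each component of $K_1$. The Hessian of $\psi_0$, or its discrete version, therefore annihilates a unit vector at arbitrarily distant points. It follows that $b=0$, so $\mu=0$.

*Step 4: $K_1$ bounded.* Now $K$ has finitely many components, all bounded. By (11) for each of them, $\mu_K=-\Delta\psi$ has zero mass and $\langle\mu_K,\psi\rangle=0$. The function $\psi-G*\mu_K$ is harmonic in the whole plane, and its Dirichlet integral on $B_R$ is $O(R)$. By Liouville's theorem it is constant. Thus $\int|\nabla\psi|^2=\langle\mu_K,\psi\rangle=0$, and again $\mu=0$.

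Consequently, all components of $K$ are unbounded.

*Step 5: the common value.* Suppose that $\psi$ has different values on two components. Join them by adding a path of $O(r_n)$ sides, and apply Lemma 3 with $\chi=0$. Then $\eta-\psi$ has finite Dirichlet integral and takes two different constant values on two unbounded connected sets. Every large circle meets both sets. So the integral of $|\nabla(\eta-\psi)|^2$ over $\partial B_R$ is at least a positive constant times $1/R$, for almost all large $R$. This is not integrable in $R$, a contradiction. ∎

### E. Proof of Proposition 4

*Step 1: making the contours long.* We claim that $(K,\psi)$ is also the limit of a sequence satisfying S2) for every $\delta$. We call such a sequence *long*.

Fix $R$, and group the limit $R$-pieces into the components of their union. No group lies in $B_R$. Otherwise it would be compact and relatively open in $K$, contrary to Proposition 3.

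Add a loop $W_n(z)$ at one point of each nonempty intersection of two limit pieces. For large $n$, every rescaled contour that meets $B_{R/3}$ then leaves $B_{2R/3}$. Letting $R=R_n\to\infty$ slowly, we add only $o(r_n)$ sides, and Remark 1 proves the claim.

*Step 2: monotonicity.* Let $z\in K$ and $E(\rho)=\rho\kappa(z,\rho)$. Every circle centered at $z$ contains a zero of $\psi$. Wirtinger's inequality on that circle gives $\|\psi\|\le2\rho\|\partial_\tau\psi\|$, where $\partial_\tau$ is the tangential derivative. Using (9) with $g$ equal to $\psi$ times a radial cutoff, we get, for almost every $\rho$,

$$E(\rho)=\int_{\partial B_\rho(z)}\psi\,\partial_\rho\psi\le2\rho\|\partial_\tau\psi\|\,\|\partial_\rho\psi\|\le\rho E'(\rho).$$

Thus $\kappa(z,\cdot)$ is nondecreasing, and it is bounded by (5).

If it is a positive constant $\kappa$, equality holds throughout. Then $\partial_\rho\psi=\psi/(2\rho)$, and in suitable polar coordinates around $z$,

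$$\psi=a\rho^{1/2}\sin(\vartheta/2),\quad0\le\vartheta\le2\pi,\qquad\kappa=\pi a^2/2 . \tag{14}$$

Since $\psi$ vanishes on $K$ and is harmonic elsewhere, $K$ is the half-line $\vartheta=0$.

In Steps 3 and 4 we show that (14) forces $\kappa=1$ and a horizontal or vertical half-line. Choose complex coordinates in which $K=[0,\infty[$ and $e^{i\pi(1-m)}$ is a direction of the grid, with $0\le m\le1/4$. Then $\psi(z)=a\operatorname{Im}\sqrt z$.

*Step 3: adding a segment.* On the upper half-plane, consider the slit map

$$f(w)=(w-1-m)^{(1-m)/2}(w+1-m)^{(1+m)/2}=w-\frac{1-m^2}{2w}+O(w^{-2}).$$

Its square maps the half-plane conformally onto the complement of $K\cup T$. Here $T$ is the segment from $0$ in the direction $e^{i\pi(1-m)}$, of length

$$L=|f(2m)|^2=(1-m)^{1-m}(1+m)^{1+m}.$$

Since $T$ has a direction of the grid, it can be added with $(L+o(1))r_n$ sides. Lemma 3 with $\chi=0$ gives $\eta$ vanishing on $K\cup T$, with $\int|\nabla(\eta-\psi)|^2\le L$.

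The function $(\eta-\psi)\circ f^2$ has boundary values $-a\operatorname{Im}f$. Their bounded harmonic extension is $-a\operatorname{Im}(f(w)-w)$. By Green's formula, the Dirichlet integral of this extension is

$$a^2\Big[\int_{\mathbb R}\operatorname{Im}f\,dt-\int_{\mathbb R}\operatorname{Im}f\,d(\operatorname{Re}f)\Big]=\frac{\pi a^2(1-m^2)}2=\kappa(1-m^2). \tag{15}$$

The first integral is read from the coefficient of $1/w$ by Cauchy's formula. The second vanishes because the slit is traversed once in each direction. Conformal invariance and Dirichlet's principle now give $\kappa(1-m^2)\le L$. Hence

$$\kappa\le\Big(\frac{1+m}{1-m}\Big)^m\le(5/3)^m\le1+\tfrac23m . \tag{16}$$

*Step 4: removing a segment.* Use a long sequence. Take loops $W_n(1)$ and $W_n(4)$ whose rescaled size is much larger than both $1/r_n$ and the largest distance from a point of $K_n\cap\overline B_5$ to $K$. Delete the sides lying in $\overline B_1$ or inside $W_n(1)$, and add both loops.

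A path of $K_n$ runs from near $0$ to the outside of $B_5$. Hence at least $(\cos\pi m+\sin\pi m-o(1))r_n$ sides are deleted, and a surviving part of this path joins the two loops. Every other surviving side in $B_3$ was also joined to the outside of $B_5$. The joining path meets one of the loops before it uses a deleted side. Thus all the sides of $J_n'$ in $B_3$ are connected to the loops.

Normalize $\eta_n$ to vanish on the loops. A cutoff supported in $B_3$ and equal to one on $B_2$ is then admissible. The limit $\eta$ vanishes on $[1,\infty[$. Put $g=\eta-\psi$. Since $\Delta\psi=at^{-1/2}dt$ on $K$, (10) reads

$$\int|\nabla g|^2-2a\int_0^1g(t)\,t^{-1/2}dt\le-(\cos\pi m+\sin\pi m). \tag{17}$$

Let $g_*=\psi(\cdot-1)-\psi$. By (15) with $m=0$, we have $\int|\nabla g_*|^2=\kappa$. Integration by parts gives $\int\nabla g_*\cdot\nabla g=a\int_0^1g\,t^{-1/2}dt$. There is no term at infinity: $\nabla g_*=O(|z|^{-3/2})$, and $g$ is bounded on a sequence of large circles, because it vanishes at a point of each and has finite Dirichlet integral.

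The left side of (17) is therefore $\int|\nabla(g-g_*)|^2-\kappa\ge-\kappa$. By concavity on $[0,1/4]$,

$$\kappa\ge\cos\pi m+\sin\pi m\ge1+4(\sqrt2-1)m .$$

Together with (16), this forces $m=0$ and $\kappa=1$.

*Step 5: conclusion.* Suppose that $\kappa(z,0^+)>0$, and let $t_j\to0$ or $t_j\to\infty$. Recenter a long sequence at corners of $J_n$ whose rescalings tend to $z$. For $n_j$ increasing fast enough, $(u_{n_j},J_{n_j},t_jr_{n_j})$ is a regular large-scale sequence, and its rescaled field is within $1/j$ of $t_j^{1/2}\nabla\psi(z+t_j\,\cdot)$ in $L^2(B_j)$.

In a limit of this sequence, the origin belongs to the limit set. The ratio $\kappa$ at the origin is the positive constant $\kappa(z,0^+)$ or $\kappa(z,\infty)$, respectively. By Steps 2–4, both constants equal one. Monotonicity gives $\kappa(z,\cdot)\equiv1$, and Steps 2–4 then apply to $(K,\psi)$ itself. ∎

## APPENDIX C
## PROOFS RELEVANT TO SECTION III

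### A. Endpoints Remain Visible

We use the discrete Beurling estimate [12], [13]. If $K$ is an infinite connected subgraph of $\mathbb Z^2$ containing $0$, simple random walk started at a neighbor of $0$ leaves $B_R$ before hitting $K$ with probability at most $C_0R^{-1/2}$. The constant $C_0$ is absolute.

*Lemma 4:* Let $(u_n,J_n)$ be $\ell_n$-minimal with an endpoint at the origin. Let $t_n\to\infty$ and $t_n/\ell_n\to0$. Suppose that all contours have diameter at least $\delta t_n$, with $\delta>0$ fixed. Then in every limit at the scale $t_n$, the set $K$ is a horizontal or vertical half-line issuing from $0$.

*Proof:* The differences $Du_n$ across the four sides at the origin have a signed sum equal to zero. Exactly one of these sides is an edge, and there $|Du_n|\ge1$. Hence $|\sigma_n|\ge1/3$ on one of the other three.

Consider any pixel-scale limit. By Proposition 3, the contour through $0$ is infinite and $\psi=0$ on $K$. Also, $|\psi|\ge1/3$ at some neighbor of $0$. Optional stopping and the Beurling estimate give

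$$\sup_{B_{R+1}}|\psi|\ge R^{1/2}/(3C_0)\qquad(R\ge1).$$

By (8), there is an absolute $c_0\in]0,1[$ such that $\kappa(0,\rho)\ge c_0$ for all $\rho\ge4$.

Put $\kappa_n(\rho)=\rho^{-1}\int_{B_\rho}|\sigma_n^\sharp|^2$, which is continuous in $\rho$. By the above and Proposition 2, for each fixed $P$ we have $\kappa_n>c_0/2$ on $[4,P]$ for all large $n$.

Suppose that, along a subsequence, $\kappa_n$ first reaches $c_0/2$ at some $\rho_n\in[4,t_n]$. Then $\rho_n\to\infty$, and the sequence is regular at the scale $\rho_n$. A limit at this scale satisfies $\kappa(0,\rho)\ge c_0/2$ for $\rho\le1$ and $\kappa(0,1)=c_0/2<1$. This contradicts Proposition 4.

Thus $\kappa_n>c_0/2$ on $[4,t_n]$ for large $n$, and Proposition 4 at the scale $t_n$ gives the result. ∎

### B. Cycles Can Be Opened

*Lemma 5:* Let $(u_n,J_n,r_n)$ be a regular large-scale sequence, and let $R,\delta'>0$. It is impossible that every $J_n$ contains a cycle in $B_{Rr_n}$ having a subarc $\gamma_n$ without junctions and of diameter at least $\delta'r_n$.

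*Proof:* Suppose the contrary. Pass to a limit in which the rescaled arcs converge to a nondegenerate continuum $\gamma\subset K$. By Proposition 4, at most one point of $K$ has $\kappa(z,0^+)>0$. Choose $z\in\gamma$ with $\kappa(z,0^+)=0$, and corners $z_n\in\gamma_n$ with $z_n/r_n\to z$. Increase $R$ to an integer such that $z\in B_R$. Let $\rho<\delta'/4$ be small in the sense of Appendix B-B.

Delete the part of $\gamma_n$ running from $z_n$ to the first corner at distance at least $\rho r_n$ from $z_n$. Add a loop $W_n(z)$ that encloses $z_n$. The deleted arc has no junction and lies on a cycle, so the rest of its piece stays connected and still meets the loop. The other pieces are unchanged. Therefore all the rescaled sides of $J_n'$ in $B_{3\rho}(z)$ are connected to the loop.

Normalize $\eta_n$ to vanish on the loop. Take a cutoff $0\le\chi\le1$ supported in $B_{3\rho}(z)$ and equal to one on $B_{2\rho}(z)$, with $|\nabla\chi|\le2/\rho$. Then $d\zeta_n=d\eta_n$ on the deleted arc, and both vanish on the rest of $J_n$. So Lemma 3 applies with $L=-\rho$, and $\eta(z)=0$.

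Put $Y^2=\int|\nabla(\eta-\psi)|^2$ and $E=\int_{B_{6\rho}(z)}|\nabla\psi|^2$. By (8), $\|\nabla(\chi\eta)\|_{L^2}\le C_1(Y+\sqrt E)$ with $C_1$ absolute. Hence (10) gives

$$\rho\le2C_1(Y+\sqrt E)\sqrt E-Y^2\le(C_1^2+2C_1)E .$$

This holds for all small $\rho$, which contradicts $\kappa(z,0^+)=0$. ∎

### C. Counting Junctions

*Lemma 6:* Let $Q_j$ denote the square of half-side $j$ around a fixed corner. Suppose that $Q_{2k}$ contains no cycle, at most $P$ endpoints and at most $P'k$ edges. Then $Q_k$ contains at most $P+P'$ junctions.

*Proof:* For some integer $j\in[k,2k[$, at most $P'$ edges join $\partial Q_j$ to $\partial Q_{j+1}$. The edges with at least one end in $Q_j$ form a forest with at most $P+P'$ leaves. A finite forest has no more vertices of degree at least three than it has leaves. ∎

For an $\ell$-minimal pair and $k\le\ell$, (4) allows us to take $P'=32$.

*Lemma 7:* Let $(u_n,J_n)$ be $\ell_n$-minimal, with $t_n\to\infty$ and $t_n/\ell_n\to0$. Suppose that all contours and all cycles have diameter at least $t_n$.

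i) For each $R$, the distances between the endpoints in $B_{Rt_n}$ are bounded as $n\to\infty$, and so is the number of junctions in this disc.

ii) There are no simple paths of diameter $t_n$ whose ends are at distance $o(t_n)$, and no cycles of diameter $t_n$, along any subsequence.

*Proof:* i) Suppose that two such endpoints are at distance $s_n\to\infty$ along a subsequence. Since $s_n\le2Rt_n$, Lemma 4 applies at the scale $s_n$ to each of them. The limit set is then a half-line issuing from two different points, which is absurd.

The number of endpoints in $B_{(R+1)t_n}$ is therefore bounded. Cover $B_{Rt_n}$ by a bounded number of squares of half-side $k=\lfloor t_n/8\rfloor$. The doubled squares contain no cycle, so Lemma 6 bounds the number of junctions.

ii) Regard a cycle as a path whose ends coincide, and place one end at the origin. Join the ends by a path of $o(t_n)$ sides. By Remark 1, the enlarged sequence is regular at the scale $t_n$.

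The original path has a subarc of diameter at least $t_n/5$ outside $B_{t_n/4}$, and the added sides do not meet this subarc. By i), it contains an arc without junctions whose diameter is at least a constant times $t_n$. This arc lies on a cycle of the enlarged set within $B_{2t_n}$, contrary to Lemma 5. ∎

### D. Proof of Theorem 1

For an $\ell$-minimal pair, let $d\in[1,\infty]$ be the least diameter of a contour or a cycle. We claim that $d\ge c_1\ell$ with $c_1>0$ absolute. Otherwise, there are $\ell_n$-minimal pairs with $d_n/\ell_n\to0$, and so $\ell_n\to\infty$. Translate a contour or cycle of diameter $d_n$ so that it contains the origin. After extraction, two situations arise.

- *$d_n$ is bounded.* A contour of bounded diameter gives a bounded component in a pixel-scale limit, contrary to Proposition 3. For a cycle, add a constant to the enclosed pixels so that $Du_n$ vanishes on one of its sides, and remove that side from $J_n$. This lowers $F$ by one in a square of bounded size, whereas the excess there tends to zero.

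- *$d_n\to\infty$.* Lemma 7 applies with $t_n=d_n$, and ii) excludes cycles of diameter $d_n$. So we have a contour of diameter $d_n$ that is a tree. The path between two of its corners at distance $d_n$ extends to a simple path between two leaves. By i), these leaves are at bounded distance, which contradicts ii).

This proves the claim. Now apply it to the reflected image of Proposition 1. Cycles of $\hat x$ are cycles of the reflected image. A contour of $\hat x$ that joins opposite borders has diameter at least $\ell$, by (3). Any other contour extends to a contour of the plane made of at most four copies of itself, so its diameter is at least $c_1\ell/4$. ∎

By the claim, the hypotheses on diameters in Lemmas 4 and 7 hold automatically for large $n$ whenever $t_n/\ell_n\to0$. We use this in the next two proofs, where we again work with $\ell$-minimal pairs.

### E. Proof of Theorem 2

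a) If the first assertion failed for all constants, there would be $\ell_n$-minimal pairs with two endpoints at a distance $t_n\in[n,\ell_n/n]$. This contradicts Lemma 7 i).

Take $k=\lfloor c_2\ell\rfloor$ with $c_2$ a small absolute constant. A square of half-side $2k$ then contains no cycle and a bounded number of endpoints. Lemma 6 bounds the number of junctions. If $k=0$, then $\ell$ is bounded and the assertion is trivial.

b) The assertion is trivial for $\ell<1$. Otherwise, cut the edge graph of $\hat x$ at its junctions. By a), $\Omega$ contains $O(N_1N_2/\ell^2)$ endpoints and junctions, and each belongs to at most four of the resulting curves.

Every other curve is an entire contour, so its length is at least $c\ell$. By (4), the total number of edges is $O(N_1N_2/\ell)$. There are thus $O(N_1N_2/\ell^2)$ such contours.

c) Suppose that, for every $n$, there is a simple path of diameter $t_n\le\ell_n/n$ whose ends are at distance at most $t_n/n$. The ends are distinct, so $t_n\ge n$. This contradicts Lemma 7 ii). Hence the diameter of a path as in c) is bounded by a constant times the distance between its ends. By (4), its length is bounded by a constant times its diameter. ∎

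### F. Proof of Theorem 3

Part b) follows from Lemma 4 by contradiction.

For a), we claim that there is an absolute integer $n$ with the following property. If $0$ is an endpoint, every corner $q\ne0$ of the edge set with $|q|\le\ell/n^2$ is joined to $0$ by edges inside $\overline B_{n|q|}$.

Otherwise, take a counterexample $q_n$ for each $n$, and put $t_n=n|q_n|\in[n,\ell_n/n]$. For large $n$, the contours through $0$ and $q_n$ both leave $\overline B_{t_n}$. This disc thus contains two disjoint simple paths that start at $0$ and $q_n$ and end within distance one of its boundary. Their initial points are at distance $o(t_n)$. By Lemma 4, so are their final points, along a subsequence.

Join the initial points, and also the final points, by paths of $o(t_n)$ sides. The enlarged sequence is regular by Remark 1. The first path crosses the annulus $t_n/4\le|z|\le3t_n/4$, which the added sides avoid. By Lemma 7 i), it has an arc there without junctions and of diameter comparable to $t_n$. This arc lies on a cycle in $B_{2t_n}$, contrary to Lemma 5.

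The claim follows, and (4) bounds the length of the joining path by $C|q|$. Folding this path back into $\Omega$ by the reflections proves a). ∎

## APPENDIX D
## PROOF RELEVANT TO SECTION IV

### A. Proof of Theorem 4

Here $\ell=N\min\{1,\alpha_0/M^2\}$, so the bound on the number of paths is Theorem 2 b).

Let $J^N$ be the edge set of $\hat x^N$. Comparison with a constant image gives $\Phi(\hat x^N)\le M^2N^2$. Hence $\#J^N/N$ is bounded, and the images are bounded in $BV\cap L^\infty$. Along a subsequence, $\hat x^N\to w$ in $L^2$. The normalized data terms converge along every $L^2$-convergent sequence. By $\Gamma$-convergence, $w$ is therefore a minimizer, and $\Phi(\hat x^N)/N^2\to\Phi_\infty(w)$.

Parameterize the scaled paths on $[0,1]$ with constant speed. By the Arzelà–Ascoli theorem, a further subsequence converges uniformly to finitely many Lipschitz curves. Let $K$ be their union.

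Compact sets disjoint from $K$ eventually contain no edge. So $w$ is locally $H^1$ off $K$, and $S_w\subset K$ up to a null set. Moreover, $\lambda_0^2\int|\nabla w|^2$ is at most the lower limit of the quadratic part of $\Phi(\hat x^N)/N^2$. Combining this with the lower semicontinuity of the $\ell^1$ length of curves gives

$$\int_K(|\nu_1|+|\nu_2|)\,d\mathcal H^1\le\liminf\frac{\#J^N}{N}\le\int_{S_w}(|\nu_1|+|\nu_2|)\,d\mathcal H^1 .$$

Thus $\mathcal H^1(K\setminus S_w)=0$. By Theorem 1, every point of $K$ lies on a nondegenerate continuum contained in $K$. Hence $K$ is the support of the restriction of $\mathcal H^1$ to $S_w$. ∎
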